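# A Minimax Optimal Wild Bootstrap Max-Test for Significant Predictors under Physical Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many covariates can be screened for a significant predictor when the data are weakly dependent. Suppose the $\mathcal L_r$ physical dependence coefficients of the covariates are of order $r^{\mu}m^{-\lambda}$ at lag $m$. The block bootstrap max-test of Hill (2026) requires $\ln(p)=o(n^{s})$ with $s<1/6$, and has power against slopes of order $(\ln p)^2/\sqrt n$. We choose the weights of that test by a self-normalized screening step. The resulting test has asymptotically exact size and is consistent for $\ln(p)=o(n^{1\wedge(2\lambda-1)/(2\mu+1)})$, with a logarithmic correction when $\lambda=\mu+1$. For $\mu\ge1/2$ we prove that no test achieves a larger range. We also find the minimax detection rate, which is $\sqrt{\ln(p)/n}$ plus an explicit memory term. The test attains this rate, and when the memory term is negligible it comes arbitrarily close to the sharp boundary $\sqrt{2\ln(p)/n}$. Dependence across covariates is unrestricted. Under geometric memory, slightly more than four moments suffice for $\ln(p)=o(n)$.

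## 1 Introduction

Before selecting among many candidate predictors, one usually wants to know whether any of them is related to the response. Given a sample $\{x_t,y_t\}_{t=1}^n$ with $x_t=[x_{i,t}]_{i=1}^p$, write $\gamma_i=cov(x_{i,t},y_t)$ and $\phi_i=\gamma_i/var(x_{i,t})$. The hypotheses are
$$
H_0:\ \phi_i=0\ \ \forall i,\qquad H_1:\ \liminf_{n\to\infty}\max_{1\le i\le p}|\phi_i|>0 .
$$
In economics and finance the observations are serially dependent, and $p$ may far exceed $n$.

McKeague and Qian (2015) treat iid data and fixed $p$. Hill (2026) allows $p/n\to\infty$ under the physical dependence of Wu (2005), with memory decay $\lambda\ge2$ and moment growth $\mu>1/2$. His main theorem states that a wild block bootstrap max-test has correct asymptotic size and is consistent when, along with a condition involving the block length,
$$
\ln(p)=o(n^s),\qquad s<\frac16,\qquad s\le\frac{\lambda}{(8+2\lambda)(1+\mu)} .
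$$
His local power result concerns slopes of order $(\ln p)^2/\sqrt n$.

That theory rests on a high dimensional [HD] Gaussian approximation (Zhang and Wu, 2017; Chang, Chen and Wu, 2024). Such approximations have recently been sharpened. Applied to the products $x_{i,t}y_t$, Theorem 1.1 of Jirak, Peer and Wu (2026) covers stationary data with $\ln(p)=o(n^{1/(3+4\mu)})$. There is a limit to this route: even for bounded iid data the approximation error can be of order $(\ln p)^{3/2}/\sqrt n$ (Chernozhukov, Chetverikov, Kato and Koike, 2026). These results do not say when the testing problem itself can be solved.

We answer that question. Put $L:=\lceil\ln(p)\rceil$ and
$$
\rho_n:=\sqrt{\frac Ln}+\mathfrak m_n,\qquad \mathfrak m_n:=\Big(\frac Ln\Big)^{\lambda-1/2}\sum_{l=1}^{L}l^{\mu-\lambda}. \tag{1}
$$
For any $\lambda>1$ we construct a wild bootstrap max-test that has asymptotically exact size and is consistent whenever $\rho_n\to0$. Equivalently,
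$$
\ln(p)=\begin{cases}o(n)&\text{if }\lambda>\mu+1,\\ o\big(n/(\ln n)^{2/(2\mu+1)}\big)&\text{if }\lambda=\mu+1,\\ o\big(n^{(2\lambda-1)/(2\mu+1)}\big)&\text{if }\lambda<\mu+1.\end{cases} \tag{2}
$$
The test can be tuned to detect slopes of any order larger than $\rho_n$. When $\mathfrak m_n=o(\sqrt{L/n})$, it can be tuned to detect standardized covariances above $(1+\varepsilon)\sqrt{2\ln(p)/n}$. For $\mu\ge1/2$, no test improves on the range (2), the rate $\rho_n$ or the constant $\sqrt2$. The table compares the exponents $s$ in $\ln(p)=o(n^s)$.

| $(\lambda,\mu)$ | Hill (2026) | Via Jirak, Peer and Wu (2026) | This paper (optimal) |
|---|---|---|---|
| $(8,1)$ | below $1/6$ | $1/7$ | $1$ |
| $(4,2)$ | $1/12$ | $1/11$ | $1$ |
| $(2,5)$ | $1/36$ | $1/23$ | $3/11$ |

We keep Hill's weighted max-statistic and his dependent wild bootstrap. The change is that both are computed on a short final subsample, with zero-one weights learned from the earlier data. We do not claim that the test with his original weights is valid throughout (2).

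The parts of the procedure have precedents. Screening on one subsample and testing on another appears in Wasserman and Roeder (2009), and Zhang and Cheng (2017) combine it with a bootstrap max-test. Luedtke and van der Laan (2018) and Kim and Ramdas (2024) use splitting to test a selected coordinate with iid data. Gao, Wang and Shao (2023) and Zhang and Shao (2024) split time series. Self-normalized block statistics are studied by Ibragimov and Müller (2010), Chen, Shao, Wu and Xu (2016) and Gao, Shao and Shi (2022). Taking the number of blocks proportional to $\ln(p)$ is familiar from median-of-means estimation (e.g. Devroye et al., 2016).

Our contribution is the exact effect of memory. A covering inequality controls all time scales at once and yields $\mathfrak m_n$ with no logarithmic loss. A matching construction shows that an irrelevant covariate can imitate a relevant one, with slope of order $\mathfrak m_n\wedge1$, over the entire sample.

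Section 2 defines the test. Section 3 gives the assumptions and analyzes the screening statistic, and Section 4 treats bootstrap validity and local power. Section 5 contains the lower bounds, and Section 6 concludes. Proofs are in the Appendix.

Throughout, $p=p_n\to\infty$ and $\|\cdot\|_r$ is the $\mathcal L_r$-norm. Positive constants $c,C$ do not depend on $n$ and may change from line to line. We write $a_n\asymp b_n$ if $c\le a_n/b_n\le C$, and "wpa1" for "with probability approaching one". For a set of dates $I$, $\#I$ is its size and $|u|_I:=(\sum_{t\in I}u_t^2/\#I)^{1/2}$. The sample covariance on $I$, with divisor $\#I$, is $\widehat{cov}_I$; thus $|\widehat{cov}_I(u,w)|\le|u|_I|w|_I$. We set $0/0:=0$.

## 2 Test Statistic and Bootstrap Procedure

### 2.1 Test Statistic

The first $Kb$ observations are used for screening. The last $N$ observations, with dates $\mathcal J:=\{n-N+1,\dots,n\}$, are used for testing. The two parts are separated by a gap of $g:=n-N-Kb$ observations.

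Form blocks $B_k:=\{(k-1)b+1,\dots,kb\}$ and define
$$
\hat c_{i,k}:=\widehat{cov}_{B_k}(x_i,y),\qquad R_i:=\frac{\sum_{k=1}^K\hat c_{i,k}}{\big(\sum_{k=1}^K\hat c_{i,k}^2\big)^{1/2}} .
$$
Fix an integer $d\ge1$. Let $\hat{\mathcal S}$ contain the indices of the $d$ largest $|R_i|$, with ties broken by index. Set $\mathcal W_{i,n}:=1$ for $i\in\hat{\mathcal S}$ and $\mathcal W_{i,n}:=0$ otherwise.

On the testing subsample compute $\hat\gamma_i:=\widehat{cov}_{\mathcal J}(x_i,y)$, $\hat v_i:=\widehat{cov}_{\mathcal J}(x_i,x_i)$ and the least squares slopes $\hat\phi_i:=\hat\gamma_i/\hat v_i$. The statistic is
$$
\hat{\mathcal T}_n:=\max_{1\le i\le p}\big|\mathcal W_{i,n}\sqrt N\hat\phi_i\big| .
$$

### 2.2 Bootstrap

Split $\mathcal J$ into consecutive intervals $I_1,\dots,I_{N/\ell}$ of length $\ell$. Let $\hat z_{i,t}:=(x_{i,t}-\bar x_i)(y_t-\bar y)-\hat\gamma_i$, where the means are taken over $\mathcal J$. Draw iid $\mathcal N(0,1)$ multipliers $\xi_s$, independent of the data, and set
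$$
\tilde{\mathcal T}_n:=\max_{1\le i\le p}\Big|\frac{\mathcal W_{i,n}}{\sqrt N\,\hat v_i}\sum_{s=1}^{N/\ell}\xi_s\sum_{t\in I_s}\hat z_{i,t}\Big| .
$$
This is the dependent wild bootstrap of Hill (2026) applied on $\mathcal J$. Let $\hat p_{n,\mathcal M}$ be the proportion of $\mathcal M$ independent draws of $\tilde{\mathcal T}_n$ that are at least $\hat{\mathcal T}_n$. For a level $\alpha\in(0,1)$, the rejection region is $\{\hat p_{n,\mathcal M}<\alpha\}$.

## 3 HD Marginal Screening Under Physical Dependence

### 3.1 Physical Dependence

Let $\{\epsilon_t\}_{t\in\mathbb Z}$ be iid random elements, and suppose that for measurable $\Psi_{i,t}$,
$$
x_{i,t}=\Psi_{i,t}(\epsilon_t,\epsilon_{t-1},\dots),\qquad y_t=\Psi_{0,t}(\epsilon_t,\epsilon_{t-1},\dots).
$$
For any such process $u_t$, let $u_t'(m)$ be its value when $\epsilon_{t-m}$ is replaced by an independent copy. Define
$$
\theta_u^{(r)}(m):=\max_{1\le t\le n}\|u_t-u'_t(m)\|_r,\qquad \theta_x^{(r)}(m):=\max_{1\le i\le p}\theta_{x_i}^{(r)}(m).
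$$
The centered scores, their sums and their long-run variances are
$$
z_{i,t}:=(x_{i,t}-\mathbb Ex_{i,t})(y_t-\mathbb Ey_t)-\gamma_i,\qquad S_i(I):=\sum_{t\in I}z_{i,t},\qquad\sigma_i^2:=\frac1n\mathbb ES_i(\{1,\dots,n\})^2 .
$$

**Assumption 1.** The constants $a,\beta,\underline\sigma,n_0>0$, $q>4$, $\lambda>1$ and $\mu\ge0$ do not depend on $n$.

*a.* **Dependence:** $x_{i,t},y_t\in\mathcal L_q$. Their means, $\gamma_i$ and $v_i:=var(x_{i,t})$ do not depend on $t$. For all $m\ge0$, $\theta_x^{(q)}(m)\vee\theta_y^{(q)}(m)\le a(m+1)^{-\lambda}$.

*b.* **Covariate Memory:** one of the following holds for all $m\ge0$.

- (i) $\theta_x^{(r)}(m)\le ar^{\mu}(m+1)^{-\lambda}$ for every $r\ge2$.
- (ii) $\theta_x^{(2)}(m)\le ae^{-\beta m}$. In this case we set $\mu=0$ in (1) and (2).

*c.* **Non-degeneracy:** $v_i\ge\underline\sigma^2$ and $\mathbb ES_i(I)^2\ge\underline\sigma^2\#I$ for every $i$ and every interval $I$ with $\#I\ge n_0$.

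**Remark 3.1.** The law of the data may change with $n$. Our limit statements are therefore uniform over all laws satisfying Assumption 1 with given constants.

**Remark 3.2.** Hill (2026) uses the bound in (b)(i) for both $x_{i,t}$ and $y_t$, with $\lambda\ge2$ and $\mu>1/2$; his proofs let $r\to\infty$. This implies (a) and (b). We need only $q$ moments of $y_t$, and none of his cross-unit conditions. Our (c) is imposed on every long interval, whereas he uses the full sample. For strictly stationary data the two requirements are equivalent up to constants.

**Remark 3.3.** Case (ii) needs no moments beyond the $q$th. It allows stationary GARCH(1,1) covariates and responses with tail index above four.

### 3.2 Main Results

Some of the $p$ covariates may be strongly affected by their distant past. We show that, for every covariate, this happens on only a small fraction of the blocks. The tool is the following inequality, in which $j$ indexes time scales. Its bound does not depend on the number of scales.

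**Lemma 3.1.** *Let $\{\mathcal G_u\}_{u\in\mathbb Z}$ be independent $\sigma$-fields, $\varepsilon\in(0,1)$ and $\Lambda:=6/\varepsilon$. For $1\le u\le H$ and $0\le j\le J$, let $A_{u,j}\in\sigma(\mathcal G_{u-2^j},\dots,\mathcal G_u)$ satisfy $\mathbb P(A_{u,j})\le\exp\{-\Lambda2^{j+1}\}$. Then*
$$
\mathbb P\big(\#\{u:A_{u,j}\text{ occurs for some }j\}\ge\varepsilon H\big)\le e^{-2H}.
$$

**Assumption 2. Screening Blocks:** $b\to\infty$, $Kb\le n$, $Kb/n\to1$, $b\,\mathfrak m_n^2\to0$, and $bL/n\to\kappa\in[0,1/2)$.

Notice that $L/K\to\kappa$. The next lemma replaces most block covariances by independent variables.

**Lemma 3.2.** *Under Assumptions 1 and 2 there are centered variables $Z_{i,k}$, each a function of $\{\epsilon_t:t\in B_k\}$, such that for every $\varepsilon>0$*
$$
\max_{1\le i\le p}\frac1K\,\#\Big\{k\le K:\big|\sqrt b(\hat c_{i,k}-\gamma_i)-Z_{i,k}\big|>\varepsilon\Big\}\overset p\to0 .
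$$

The exceptional blocks may be arbitrarily large. Self-normalization makes them harmless.

**Theorem 3.3.** *Let Assumptions 1 and 2 hold.*

*a. For every $\eta>0$ there is $\delta>0$ such that, wpa1, $|R_i|\le(\sqrt{2\kappa}+\eta)\sqrt K$ for all $i$ with $\sqrt b|\gamma_i|\le\delta$.*

*b. For any non-random sequence of indices $i=i_n$,*
$$
\frac{R_i^2}{K}=\frac{b\gamma_i^2}{b\gamma_i^2+\sigma_i^2}+o_p(1).
$$

**Remark 3.4.** Under $H_0$ with $\kappa>0$, part (a) gives $\max_i|R_i|\le(1+o_p(1))\sqrt{2\ln(p)}$. This is the Gaussian bound with its exact constant, although the scores may have only slightly more than two moments.

## 4 Bootstrap Theory

The selected indices are not independent of the testing subsample. The gap must remove this dependence for all $p$ covariates at once.

**Assumption 3.**

*a.* **Block Size:** $\ell\to\infty$, $N/\ell\to\infty$ through integers, $N/b\to\infty$ and $\mathcal M\to\infty$.

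*b.* **Gap:** $g\ge N$ and $N(n/g)^{2\lambda-1}\mathfrak m_n^2\to0$.

**Remark 4.1.** Only $b$ has to be chosen. Suppose $b\to\infty$, $b\,\mathfrak m_n^2\to0$ and $bL/n\to\kappa<1/2$. Put $\varsigma_n:=b\,\mathfrak m_n^2\vee(b/n)$, which tends to zero, and
$$
\ell=\big\lceil b^{1/2}\varsigma_n^{-1/6}\big\rceil,\qquad N=\ell^2,\qquad K=\big\lfloor n(1-\varsigma_n^{1/(6\lambda)})/b\big\rfloor. \tag{3}
$$
Then $N\asymp b\varsigma_n^{-1/3}\le n\varsigma_n^{2/3}$, $g\asymp n\varsigma_n^{1/(6\lambda)}$ and $N(n/g)^{2\lambda-1}\mathfrak m_n^2=O(\varsigma_n^{1/3})$. Hence Assumptions 2 and 3 hold.

### 4.1 Bootstrap Validity

For a non-random set $\mathcal S$ of $d$ indices, let $\Sigma_{\mathcal S}$ be the covariance matrix of $[S_i(\mathcal J)/(\sqrt Nv_i)]_{i\in\mathcal S}$. Let $F(\Sigma,\cdot)$ be the distribution function of the largest absolute coordinate of a $\mathcal N(0,\Sigma)$ vector. Write $\mathfrak S_n$ for the sample.

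**Lemma 4.1.** *Under Assumptions 1 and 3, $\max_{i\in\hat{\mathcal S}}\sqrt N|\hat\gamma_i-\gamma_i|=O_p(1)$, $\max_{i\in\hat{\mathcal S}}|\hat v_i-v_i|=o_p(1)$, and*
$$
\sup_{u\ge0}\big|\mathbb P(\tilde{\mathcal T}_n\le u\mid\mathfrak S_n)-F(\Sigma_{\hat{\mathcal S}},u)\big|\overset p\to0 .
$$
*Under $H_0$, $F(\Sigma_{\hat{\mathcal S}},\hat{\mathcal T}_n)$ converges in distribution to the uniform law on $[0,1]$.*

Combining this with Theorem 3.3 gives the main theorem.

**Theorem 4.2.** *Let Assumption 1 hold and let $p$ satisfy (2). Then Assumptions 2 and 3 can be met, for example by $b=\lceil1/\rho_n\rceil$ and (3). For any tuning that meets them:*

*a. $\mathbb P(\hat p_{n,\mathcal M}<\alpha)\to\alpha$ under $H_0$;*

*b. $\mathbb P(\hat p_{n,\mathcal M}<\alpha)\to1$ under $H_1$.*

### 4.2 Local Power

The screening block length determines which local alternatives are detected.

**Theorem 4.3.** *Let Assumption 1 hold. In each of the following cases the test has asymptotic size $\alpha$, and its power against the stated alternatives tends to one.*

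*a. Assumptions 2 and 3 hold. The alternatives satisfy*
$$
\liminf_{n\to\infty}\max_{1\le i\le p}\frac{b\gamma_i^2}{\sigma_i^2}>\frac{2\kappa}{1-2\kappa}.
$$

*b. $\delta_n\to0$, $\delta_n/\rho_n\to\infty$, and the tuning is (3) with $b=\lceil\delta_n^{-2}\rceil$. The alternatives satisfy $\max_i|\phi_i|\ge\delta_n$.*

*c. $\mathfrak m_n=o(\sqrt{L/n})$, $\varepsilon>0$, and the tuning is (3) with $b=\lceil\kappa n/L\rceil$, where $\kappa>0$ and $(1-2\kappa)(1+\varepsilon)^2>1$. The alternatives satisfy*
$$
\max_{1\le i\le p}\frac{|\gamma_i|}{\sigma_i}\ge(1+\varepsilon)\sqrt{\frac{2\ln(p)}n}.
$$

**Remark 4.2.** If $\lambda>\mu+1$, part (c) applies whenever $\ln(p)=o(n)$. If $\lambda<\mu+1$, then
$$
\rho_n\asymp\sqrt{\frac{\ln(p)}n}+\frac{(\ln p)^{\mu+1/2}}{n^{\lambda-1/2}},
$$
and there are two transitions. Memory begins to determine the rate at $\ln(p)\asymp n^{(\lambda-1)/\mu}$. The rate stops vanishing at $\ln(p)\asymp n^{(2\lambda-1)/(2\mu+1)}$.

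**Remark 4.3.** Rule (3) uses $(\lambda,\mu)$. This can be avoided when $L=O(n^s)$ for some $s<1$ with $s\mu<\lambda-1$, which includes the whole range in Hill (2026). Take $b$ as in (c), $\ell=\lceil(b\ln L)^{1/2}\rceil$, $N=\ell^2$ and $K=\lfloor n(1-1/\ln L)/b\rfloor$. Then $b\,\mathfrak m_n^2=O(n^{-c})$, $N\asymp n\ln(L)/L$ and $g\asymp n/\ln L$. Assumptions 2 and 3 follow, and (a) gives the conclusion of (c).

## 5 Lower Bounds

We now consider arbitrary tests. Call laws $P_1,\dots,P_p$ of the sample *undetectable from* $P_0$ if the total variation distance between $P_0$ and $p^{-1}\sum_{i=1}^pP_i$ tends to zero. In that case every sequence of tests satisfies
$$
\min_{1\le i\le p}P_i(\text{reject})\le P_0(\text{reject})+o(1).
$$

**Theorem 5.1.** *Consider Assumption 1, either in case (i) with $\mu\ge1/2$ or in case (ii). Let $\underline\sigma\le1$, and let $a$ be sufficiently large given $(\lambda,\mu,q)$. For large $n$ there are strictly stationary laws $P_0,P_1,\dots,P_p$ satisfying the assumption, such that $H_0$ holds under $P_0$ and $P_1,\dots,P_p$ are undetectable from $P_0$. They can be chosen to have either of the following properties.*

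*a. Under $P_i$, $\phi_i\ge c(\rho_n\wedge1)$, where $c>0$ depends only on $(\lambda,\mu)$.*

*b. Under $P_i$, $\gamma_i/\sigma_i=(1-\varepsilon)\sqrt{2\ln(p)/n}$ for a given $\varepsilon\in(0,1)$, provided $L\le n$.*

**Remark 5.1.** If (2) fails, then $\rho_n$ is bounded away from zero along a subsequence. By (a), no test can then have both properties in Theorem 4.2. Thus (2) is necessary and sufficient, including its logarithmic factor. Parts (a) and (b) also show that the rate and the constant in Theorem 4.3 are optimal.

**Remark 5.2.** Under the null laws used in the proof, $x_t$ and $y_t$ are independent at each date and have sub-Gaussian tails. The term $\mathfrak m_n$ is caused by nonlinear memory.

## 6 Conclusion

Under physical dependence with moment growth $\mu\ge1/2$, the presence of a significant predictor can be tested with correct size and power tending to one exactly when (2) holds. A wild bootstrap max-test with screened weights does so, and attains the minimax detection rate. Our results are asymptotic and concern the largest marginal coefficient. We do not study finite sample tuning, or power against many very weak predictors.

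## A Appendix: Technical Proofs

All statistics are location invariant, so we take $\mathbb Ex_{i,t}=\mathbb Ey_t=0$. Write $u_t^{[m]}:=\mathbb E(u_t\mid\epsilon_t,\dots,\epsilon_{t-m+1})$, with $u_t^{[0]}:=\mathbb Eu_t$. The first two lemmas are standard (cf. Wu, 2005; Liu, Xiao and Wu, 2013). We prove them in the form needed.

**Lemma A.1.** *For integrable $u_t$, $r\ge2$, $m\ge0$ and any set of dates $I$,*
$$
\|u_t-u_t^{[m]}\|_r^2\le r\sum_{l\ge m}\theta_u^{(r)}(l)^2,\qquad\Big\|\sum_{t\in I}(u_t-u_t^{[m]})\Big\|_r\le\sqrt{r\,\#I}\sum_{l\ge m}\theta_u^{(r)}(l).
$$

**Proof.** The increment $u_t^{[l+1]}-u_t^{[l]}$ equals $\mathbb E(u_t-u_t'(l)\mid\epsilon_t,\dots,\epsilon_{t-l})$, so its norm is at most $\theta_u^{(r)}(l)$. Summing over $l\ge m$ gives $u_t-u_t^{[m]}$. For fixed $t$ the increments are martingale differences in $l$. For fixed $l$ they are martingale differences in reversed time. Now use the inequality $\|\sum_kD_k\|_r^2\le(r-1)\sum_k\|D_k\|_r^2$ for martingale differences (Rio, 2009). ∎

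In particular $x_{i,t}$ and $y_t$ are uniformly $\mathcal L_q$-bounded. By Hölder's inequality, the $\mathcal L_{q/2}$ dependence coefficients of $z_{i,t}$ and $x_{i,t}^2$ are at most $C(m+1)^{-\lambda}$. Also, for $m\ge1$,
$$
\|x_{i,t}-x_{i,t}^{[m]}\|_2\vee\|y_t-y_t^{[m]}\|_2\le Cm^{1/2-\lambda}. \tag{A.1}
$$

Set $\beta=1$ in case (i). Whenever $1\le\tau\le\beta m$, there is $r\ge2$ such that
$$
e^{\tau/r}\max_{i,t}\|x_{i,t}-x_{i,t}^{[m]}\|_r\le Q(m,\tau):=C_0\tau^{\mu+1/2}m^{1/2-\lambda}, \tag{A.2}
$$
for a fixed constant $C_0$. In case (i), take $r=2\tau$ in Lemma A.1. In case (ii), take $r=2$, so that the left side is at most $Ce^{-\beta m/2}$.

Since $p\le e^L$ and $\sum_{l\le L}l^{\mu-\lambda}\ge cL^{\mu+1-\lambda}$, Minkowski's inequality and (A.2) give, for any $I$ and $m\ge L/\beta$,
$$
\mathbb E\max_i|x_i-x_i^{[m]}|_I\le Q(m,L)\le C(n/m)^{\lambda-1/2}\mathfrak m_n. \tag{A.3}
$$

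For an interval $I$, put $m=\lfloor\sqrt{\#I}\rfloor$ and let $S_i^\circ(I)$ be the sum of $z_{i,t}^{[m]}$ over all but the first $m$ dates of $I$. It is centered and depends only on the innovations dated in $I$.

**Lemma A.2.** *Let $I_1,\dots,I_J$ be disjoint intervals of common length $\ell$, with union $I$. The following hold uniformly over indices and intervals.*

*a. $\|S_i(I_s)\|_{q/2}\vee\|S_i^\circ(I_s)\|_{q/2}\le C\sqrt\ell$, and $\|S_i(I)-\sum_sS_i^\circ(I_s)\|_2\le\omega(\ell)\sqrt{J\ell}$, where $\omega(\ell)\to0$ as $\ell\to\infty$.*

*b. If $\ell,J\to\infty$, then $(J\ell)^{-1}\{\sum_sS_i(I_s)S_j(I_s)-\mathbb ES_i(I)S_j(I)\}\to0$ in $\mathcal L_1$.*

*c. Take non-random sets $\mathcal S$ of fixed size and intervals $I'$ with $\#I'\to\infty$. Along any subsequence on which the covariance matrix of $[S_i(I')/\sqrt{\#I'}]_{i\in\mathcal S}$ converges to some $\Sigma$, that vector converges in distribution to $\mathcal N(0,\Sigma)$.*

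**Proof.** Part (a) follows from Lemma A.1, with $\omega(\ell)=C(m^{1-\lambda}+\sqrt{m/\ell})$ and $m=\lfloor\sqrt\ell\rfloor$.

For (b), replace every block sum by $S^\circ$, at an $\mathcal L_1$ cost of $C\omega(\ell)$. What remains is a centered average of $J$ independent variables bounded in $\mathcal L_{q/4}$. It tends to zero in $\mathcal L_1$ because $q/4>1$.

For (c), split $I'$ into intervals of length $\lfloor\sqrt{\#I'}\rfloor$ and one shorter interval, whose contribution is negligible. Replace the block sums by $S^\circ$ using (a). Then apply Lyapunov's theorem with exponent $q/2>2$. ∎

**Proof of Lemma 3.1.** We use a greedy covering, as in classical proofs of maximal inequalities. Call $u$ bad if some $A_{u,j}$ occurs. Let $u_1$ be the largest bad index, and choose $j_1$ such that $A_{u_1,j_1}$ occurs. Let $u_2$ be the largest bad index strictly below $u_1-2^{j_1}$, and continue in this way.

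The windows $\{u_l-2^{j_l},\dots,u_l\}$ are disjoint, cover all bad indices, and have at most $2^{j_l+1}$ elements each. If there are at least $\varepsilon H$ bad indices, then $\sum_l2^{j_l}\ge\varepsilon H/2$.

Fix a family $\{(u_l,j_l)\}$ with disjoint windows and $\sum_l2^{j_l}\ge\varepsilon H/2$. Its events are independent, so they all occur with probability at most
$$
\prod_le^{-\Lambda2^{j_l+1}}\le e^{-3H}\prod_le^{-\Lambda2^{j_l}} .
$$
Summing over families gives at most $e^{-3H}(1+\sum_{j\ge0}e^{-\Lambda2^j})^H\le e^{-3H}2^H\le e^{-2H}$. ∎

**Proof of Lemma 3.2.** Put $Z_{i,k}:=S_i^\circ(B_k)/\sqrt b$. For an array $X_{i,k}$ write $\mathcal F_X(u):=\max_iK^{-1}\#\{k:|X_{i,k}|>u\}$. Call the array *negligible* if $\mathcal F_X(u)\overset p\to0$ for each $u>0$. Call it *bounded* if for each $\varepsilon>0$ there is $u$ with $\limsup_n\mathbb P(\mathcal F_X(u)>\varepsilon)\le\varepsilon$. A sum of two negligible arrays is negligible. So is the product of a negligible array and a bounded one.

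We take $n$ large enough that $K\ge L$ and $Kb\ge n/2$.

**Step 1 (memory of the covariates).** We show that $\sqrt b\,|x_i-x_i^{[b]}|_{B_k}$ is negligible.

Fix $\varepsilon\in(0,1)$ and $\Lambda=6/\varepsilon$. Put $h:=b\lceil K/L\rceil$, so that $Kb\le Lh\le2Kb$ and $h\asymp n/L$. Define cells $\mathfrak C_u:=\{(u-1)h+1,\dots,uh\}$, and let $\mathcal G_u$ be generated by the innovations dated in $\mathfrak C_u$. Each screening block lies within one of $\mathfrak C_1,\dots,\mathfrak C_L$.

Let $J:=\lfloor\log_2L\rfloor$, $m_{-1}:=b$ and $m_j:=2^jh$ for $0\le j\le J$. Define
$$
\Delta_{i,u,j}:=\Big(\frac1h\sum_{t\in\mathfrak C_u,\ t\le Kb}\big(x_{i,t}^{[m_j]}-x_{i,t}^{[m_{j-1}]}\big)^2\Big)^{1/2},\qquad Q_j:=Q(m_{j-1},\Lambda2^{j+1}).
$$
The variable $\Delta_{i,u,j}$ is measurable with respect to $\sigma(\mathcal G_{u-2^j},\dots,\mathcal G_u)$. By the Minkowski and Jensen inequalities,
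$$
\|\Delta_{i,u,j}\|_r\le\max_t\|x_{i,t}-x_{i,t}^{[m_{j-1}]}\|_r\qquad(r\ge2).
$$
Moreover $\Lambda2^{j+1}/m_{j-1}\le4\Lambda/b\to0$, so (A.2) applies for large $n$. Markov's inequality gives $\mathbb P(\Delta_{i,u,j}>Q_j)\le\exp\{-\Lambda2^{j+1}\}$.

Call cell $u$ bad for $i$ if $\Delta_{i,u,j}>Q_j$ for some $j$. Apply Lemma 3.1 with $H=L$. With probability at least $1-pe^{-2L}\ge1-e^{-L}$, every $i$ has fewer than $\varepsilon L$ bad cells. These cells contain at most $2\varepsilon K$ blocks.

Since $2^{j(\mu+1-\lambda)}\asymp\sum_{2^{j-1}<l\le2^j}l^{\mu-\lambda}$, we have
$$
\bar Q:=\sum_{j=0}^JQ_j\le C_\varepsilon\Big(b^{1/2-\lambda}+h^{1/2-\lambda}\sum_{j=1}^J2^{j(\mu+1-\lambda)}\Big)\le C_\varepsilon\big(b^{1/2-\lambda}+\mathfrak m_n\big).
$$
Let $\mathcal K_i$ index the blocks lying in cells that are not bad for $i$. Telescoping over $j$ yields
$$
\max_i\frac1K\sum_{k\in\mathcal K_i}b\,|x_i-x_i^{[b]}|_{B_k}^2\le4b\bar Q^2+2b\max_i|x_i-x_i^{[m_J]}|^2_{\{1,\dots,Kb\}} .
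$$
The first term tends to zero by $\lambda>1$ and Assumption 2. The second is $O_p(b\,\mathfrak m_n^2)=o_p(1)$ by (A.3), because $m_J\ge n/4$ and $L/n\to0$. Thus, for each $u>0$, the fraction of blocks on which the array exceeds $u$ is at most $2\varepsilon+o_p(1)$, uniformly in $i$. Since $\varepsilon$ is arbitrary, the array is negligible.

**Step 2 (local events).** Suppose events $A_{i,k}$ depend only on the innovations dated in $B_{k-1}\cup B_k$. Lemma 3.1 with $H=K$ and $J=0$ shows that
$$
\max_{i,k}\mathbb P(A_{i,k})\le e^{-12/\varepsilon}\quad\Longrightarrow\quad\mathbb P\Big(\max_i\#\{k:A_{i,k}\text{ occurs}\}\ge\varepsilon K\Big)\le pe^{-2K}\to0. \tag{A.4}
$$
Hence an array depending only on those innovations is bounded if it is uniformly $\mathcal L_1$-bounded. It is negligible if it tends to zero uniformly in $\mathcal L_1$.

**Step 3 (block covariances).** Let $\check c_{i,k}:=\widehat{cov}_{B_k}(x_i^{[b]},y^{[b]})$. By bilinearity,
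$$
\sqrt b\,|\hat c_{i,k}-\check c_{i,k}|\le\sqrt b\,|x_i-x_i^{[b]}|_{B_k}\,|y|_{B_k}+|x_i^{[b]}|_{B_k}\,\sqrt b\,|y-y^{[b]}|_{B_k}. \tag{A.5}
$$
The two arrays involving $y$ do not depend on $i$. By Markov's inequality and (A.1), $|y|_{B_k}$ is bounded and $\sqrt b|y-y^{[b]}|_{B_k}$ is negligible. By Step 2, $|x_i^{[b]}|_{B_k}$ is bounded. With Step 1, the left side of (A.5) is therefore negligible. By (A.1), its expectation is also at most $Cb^{1-\lambda}$.

Next, with $\bar x_{i,k}$ and $\bar y_k$ the means on $B_k$,
$$
\sqrt b(\hat c_{i,k}-\gamma_i)=\frac{S_i(B_k)}{\sqrt b}-\sqrt b\,\bar x_{i,k}\bar y_k,\qquad\|\sqrt b\,\bar x_{i,k}\bar y_k\|_2\le\frac C{\sqrt b}. \tag{A.6}
$$
The bound uses Lemma A.1 with $r=4$. By Lemma A.2(a) and the expectation bound for (A.5), $\sqrt b(\check c_{i,k}-\gamma_i)-Z_{i,k}$ tends to zero uniformly in $\mathcal L_1$. It is negligible by Step 2. Adding the two negligible arrays proves the lemma. ∎

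**Proof of Theorem 3.3.** Put $U_{i,k}:=\sqrt b\,\hat c_{i,k}$, $\bar U_i:=K^{-1}\sum_kU_{i,k}$ and $V_i:=(K^{-1}\sum_kU_{i,k}^2)^{1/2}$. Then $R_i/\sqrt K=\bar U_i/V_i$.

By Lemma A.2 and Assumption 1.c, the $Z_{i,k}$ are uniformly $\mathcal L_2$-bounded. Furthermore, every subsequential weak limit of any sequence $Z_{i_n,k_n}$ is centered normal with variance at least $\underline\sigma^2$.

**Claim (a).** We may take $\eta\le1$ and $\delta\le1$. Each statement below holds simultaneously for all $i$ with $\sqrt b|\gamma_i|\le\delta$.

*Large $V_i$.* By (A.4) and Lemma 3.2 there is $C_1=C_1(\eta)$ such that, wpa1, $|U_{i,k}|>C_1$ for at most $\eta^2K/4$ blocks. The Cauchy–Schwarz inequality gives $|\bar U_i|\le C_1+\eta V_i/2$. Hence $|\bar U_i|/V_i\le\eta$ whenever $V_i\ge V_+:=2C_1/\eta$.

*Small $V_i$.* By the description of the weak limits, there is $V_-\in(0,V_+)$ with $\max_{i,k}\mathbb P(|Z_{i,k}|\le4V_-)\le e^{-48}$ for large $n$. Take $\delta\le V_-$. By (A.4) with $\varepsilon=1/4$ and Lemma 3.2, wpa1 at least half of the blocks have $|U_{i,k}|\ge2V_-$. Therefore $V_i\ge V_-$ wpa1.

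*Intermediate $V_i$.* Put $w:=\sqrt{2\kappa}+\eta$. Choose a finite set $\mathcal A\subset\mathbb R\setminus\{0\}$, symmetric about zero, such that each $V\in[V_-,V_+]$ has some $s\in\mathcal A$ with $\big||s|V-w\big|\le\eta/2$. For $s\in\mathcal A$ define the bounded Lipschitz function
$$
f_s(u):=\max\{su-s^2u^2/2,\ \ln(\eta^2/16)\}.
$$
Any symmetric variable $Z$ satisfies $\mathbb Ee^{sZ-s^2Z^2/2}=\mathbb E[\cosh(sZ)e^{-s^2Z^2/2}]\le1$ (cf. de la Peña, Lai and Shao, 2009). Hence $\max_{i,k}\mathbb Ee^{f_s(Z_{i,k})}\le1+\eta^2/16+o(1)$. By independence over $k$ and $L/K\to\kappa$,
$$
\mathbb P\Big(\max_i\frac1K\sum_kf_s(Z_{i,k})>\kappa+\frac{\eta^2}8\Big)\le\exp\Big\{L-K\Big(\kappa+\frac{\eta^2}{16}-o(1)\Big)\Big\}\to0 .
$$
Decrease $\delta$ so that its product with the Lipschitz constant of each $f_s$ is at most $\eta^2/16$. Lemma 3.2 now gives, wpa1 and for all $s\in\mathcal A$,
$$
s\bar U_i-\frac{s^2V_i^2}2\le\frac1K\sum_kf_s(U_{i,k})\le\kappa+\frac{\eta^2}4 .
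$$
Suppose $V_i\in[V_-,V_+]$ and $|\bar U_i|>wV_i$. Choose $s\in\mathcal A$ with the sign of $\bar U_i$ and $\big||s|V_i-w\big|\le\eta/2$. The left side is then at least
$$
\frac{w^2}2-\frac{(|s|V_i-w)^2}2\ge\kappa+\frac{3\eta^2}8,
$$
a contradiction. This proves (a).

**Claim (b).** By (A.6), Lemma A.2(b) and $Kb/n\to1$,
$$
\bar U_i=\sqrt b\gamma_i+o_p(1),\qquad V_i^2-\bar U_i^2=\frac1K\sum_k(U_{i,k}-\bar U_i)^2=\sigma_i^2+o_p(1).
$$
The claim follows because $(u,v)\mapsto u^2/(u^2+v)$ is Lipschitz on $\mathbb R\times[\underline\sigma^2/2,\infty)$. ∎

**Proof of Lemma 4.1.** Replace all innovations dated $t\le Kb$ by independent copies, and mark the resulting variables on $\mathcal J$ with a star. The starred data have the original law and are independent of $\hat{\mathcal S}$.

A limit statement about the starred data that holds for every non-random sequence of $d$-element sets holds uniformly over such sets. By conditioning, it then holds for $\hat{\mathcal S}$. All statements below concern $i,j\in\hat{\mathcal S}$.

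**Step 1 (coupling).** For $t\in\mathcal J$, the replacement does not alter $x_{i,t}^{[g]}$ or $y_t^{[g]}$. Since $\mathfrak m_n\ge(L/n)^{\lambda-1/2}$, Assumption 3.b implies $L/g\to0$. Thus (A.1), (A.3) and Assumption 3.b give
$$
\max_{1\le l\le p}|x_l-x_l^*|_{\mathcal J}+|y-y^*|_{\mathcal J}=o_p(N^{-1/2}).
$$
Also $|y|_{\mathcal J}$ and $|x_i^*|_{\mathcal J}$ are $O_p(1)$. Subtracting a sample mean does not increase $|\cdot|_{\mathcal J}$, so the Cauchy–Schwarz inequality yields
$$
\sqrt N|\hat\gamma_i-\hat\gamma_i^*|+|\hat v_i-\hat v_i^*|+\frac1{\sqrt N}\sum_{t\in\mathcal J}|\hat z_{i,t}-\hat z_{i,t}^*|=o_p(1). \tag{A.7}
$$

**Step 2 (expansion).** By Lemma A.1, $\bar x_i^*$, $\bar y^*$, $\hat v_i^*-v_i$ and $S_i^*(\mathcal J)/N$ are all $O_p(N^{-1/2})$. With (A.7),
$$
\sqrt N(\hat\gamma_i-\gamma_i)=S_i^*(\mathcal J)/\sqrt N+o_p(1),\qquad\hat v_i=v_i+o_p(1). \tag{A.8}
$$
This proves the first two assertions.

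**Step 3 (bootstrap covariance).** We have $\hat z^*_{i,t}-z^*_{i,t}=-\bar x_i^*y_t^*-\bar y^*x_{i,t}^*+O_p(N^{-1/2})$, where the last term does not depend on $t$. Lemma A.1 gives
$$
\frac1N\sum_s\Big(\sum_{t\in I_s}(\hat z^*_{i,t}-z^*_{i,t})\Big)^2=O_p(\ell/N).
$$
By (A.7), the vectors $[N^{-1/2}\sum_{t\in I_s}\hat z_{i,t}]_s$ and $[N^{-1/2}S_i^*(I_s)]_s$ therefore differ by $o_p(1)$ in Euclidean norm. The second vector has norm $O_p(1)$.

Given $\mathfrak S_n$, the distribution function of $\tilde{\mathcal T}_n$ is $F(\hat\Sigma,\cdot)$, where
$$
\hat\Sigma_{ij}=\frac1{N\hat v_i\hat v_j}\sum_s\Big(\sum_{t\in I_s}\hat z_{i,t}\Big)\Big(\sum_{t\in I_s}\hat z_{j,t}\Big).
$$
Lemma A.2(b) now gives $\hat\Sigma-\Sigma_{\hat{\mathcal S}}\overset p\to0$.

**Step 4 (distribution functions).** Let $\mathcal C$ be the compact set of positive semidefinite $d\times d$ matrices with diagonal entries in $[1/C,C]$. For $C$ large, it contains every $\Sigma_{\mathcal S}$, and it contains $\hat\Sigma$ wpa1. For $\Sigma\in\mathcal C$ the Gaussian maximum has no atoms. Thus $F$ is jointly continuous and, by tightness, uniformly continuous on $\mathcal C\times\mathbb R$. The bootstrap approximation follows from Step 3.

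Put $\mathcal T^*:=\max_{i\in\hat{\mathcal S}}|S_i^*(\mathcal J)|/(\sqrt Nv_i)$. Lemma A.2(c) and compactness of $\mathcal C$ show that $F(\Sigma_{\hat{\mathcal S}},\mathcal T^*)$ is asymptotically uniform. Under $H_0$, (A.8) gives $\hat{\mathcal T}_n=\mathcal T^*+o_p(1)$. Uniform continuity of $F$ completes the proof. ∎

**Proof of Theorems 4.2 and 4.3.** Condition (2) is equivalent to $\rho_n\to0$. The choice $b=\lceil1/\rho_n\rceil$ then has $b\to\infty$ and $b\rho_n^2\to0$, so Remark 4.1 applies with $\kappa=0$.

**Size.** Given the sample, the variance of $\hat p_{n,\mathcal M}$ is at most $1/\mathcal M$. Lemma 4.1 therefore gives
$$
\hat p_{n,\mathcal M}=1-F(\Sigma_{\hat{\mathcal S}},\hat{\mathcal T}_n)+o_p(1). \tag{A.9}
$$
This is asymptotically uniform under $H_0$, which proves Theorem 4.2(a).

**Power.** Consider the alternatives in Theorem 4.3(a). Apply Theorem 3.3(b) to an index maximizing $\gamma_i^2/\sigma_i^2$. For some $\eta>0$ we obtain $\max_i|R_i|>(\sqrt{2\kappa}+\eta)\sqrt K$ wpa1.

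By Theorem 3.3(a), there is $\delta>0$ such that the top-ranked index $\hat\imath\in\hat{\mathcal S}$ satisfies $\sqrt b|\gamma_{\hat\imath}|>\delta$ wpa1. By Lemma 4.1, wpa1
$$
\hat{\mathcal T}_n\ge\frac{\sqrt N|\hat\gamma_{\hat\imath}|}{\hat v_{\hat\imath}}\ge c\,\delta\sqrt{N/b}-O_p(1).
$$
Hence $\hat{\mathcal T}_n\overset p\to\infty$, and $\hat p_{n,\mathcal M}\overset p\to0$ by (A.9). This proves Theorem 4.3(a).

The remaining claims are special cases, since $|\gamma_i|/\sigma_i\asymp|\phi_i|$ uniformly in $i$.

- Under $H_1$, $\max_ib\gamma_i^2/\sigma_i^2\to\infty$. This gives Theorem 4.2(b).
- In Theorem 4.3(b), $b\to\infty$ and $b\rho_n^2\to0$. Remark 4.1 applies with $\kappa=0$, and $\max_ib\gamma_i^2/\sigma_i^2\ge c$.
- In Theorem 4.3(c), $\mathfrak m_n=o(\sqrt{L/n})$ implies $L/n\to0$, so $b\to\infty$ and $b\,\mathfrak m_n^2\to0$. Remark 4.1 applies, and $\liminf_n\max_ib\gamma_i^2/\sigma_i^2\ge2\kappa(1+\varepsilon)^2>2\kappa/(1-2\kappa)$. ∎

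**Proof of Theorem 5.1.** Let $y_t$ and $\zeta_{i,t}$ be Rademacher variables and $\nu_{i,t}$ standard normal variables, all mutually independent. The innovation $\epsilon_t$ collects those dated $t$. We take
$$
x_{i,t}=y_t(\nu_{i,t}+D_{i,t}),
$$
where $D_{i,t}$ is a time-invariant function of $(\zeta_{i,t},\zeta_{i,t-1},\dots)$ with $|D_{i,t}|\le2$.

Then $\gamma_i=\mathbb ED_{i,t}$, $v_i=1+\mathbb ED_{i,t}^2$ and $z_{i,t}=\nu_{i,t}+D_{i,t}-\gamma_i$. Assumption 1.c holds because $\nu_i$ is independent of $D_i$. Moreover $\theta_{x_i}^{(r)}(0)\le C\sqrt r$, and $\theta_{x_i}^{(r)}(m)=\theta_{D_i}^{(r)}(m)$ for $m\ge1$.

Under $P_0$ the processes $D_i$ will be identically distributed with mean zero. To obtain $P_i$, replace the $i$th process by a constant $\delta$. Under $P_i$ we then have $\gamma_i=\delta$, $\sigma_i=1$ and $\phi_i=\delta/(1+\delta^2)$.

Observing the sample is equivalent to observing $y$ and the vectors $w_i:=[x_{i,t}y_t]_{t=1}^n$, which are mutually independent. Let $\Pi_0$ be the law of $w_i$ under $P_0$, and let $\Pi_1:=\mathcal N(\delta,1)^{\otimes n}$. The density of $p^{-1}\sum_iP_i$ with respect to $P_0$ is
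$$
\bar Y:=\frac1p\sum_{i=1}^pY_i,\qquad Y_i:=\frac{d\Pi_1}{d\Pi_0}(w_i).
$$
Under $P_0$ the $Y_i$ are iid with mean one. It suffices to show that $\mathbb E|\bar Y-1|\to0$.

**Step 1 (independent data).** This is the classical argument for sparse Gaussian means (cf. Donoho and Jin, 2004). Take $D_{i,t}=0$ under $P_0$, and $0<\delta\le2\wedge(1-\varepsilon)\sqrt{2\ln(p)/n}$. Then
$$
\mathbb EY_i^{1+\varepsilon}=\exp\{\varepsilon(1+\varepsilon)n\delta^2/2\}\le p^{\varepsilon(1-\varepsilon)} .
$$
For independent centered variables and $1\le r\le2$, von Bahr and Esseen (1965) show that $\mathbb E|\sum_iX_i|^r\le2\sum_i\mathbb E|X_i|^r$. Hence $\mathbb E|\bar Y-1|^{1+\varepsilon}\le Cp^{-\varepsilon^2}\to0$, which proves (b).

Now take $\varepsilon=1/2$ and $\delta=1\wedge\sqrt{\ln(p)/(2n)}$. This proves (a) in case (ii). It also proves (a) in case (i) for those $n$ with $L\ge n$ or $\mathfrak m_n\le\sqrt{L/n}$. For the remaining $n$ we have $L<n$, and it suffices to attain $\delta\ge c(\mathfrak m_n\wedge1)$.

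**Step 2 (a null process with memory).** We add up nonlinear functions of moving sums over dyadic windows. Dyadic windows also appear in the Berry–Esseen lower bound of Jirak, Peer and Wu (2026, Proposition 1.7).

Put $h:=\lceil16n/L\rceil$ and $m_j:=2^jh$, and let $J$ be the largest integer with $m_J\le n$. Then $h\asymp n/L$ and $2^J\asymp L$. Suppressing $i$, define
$$
G_{j,t}:=\frac1{\sqrt{m_j}}\sum_{l=0}^{m_j-1}\zeta_{t-l},\qquad W_t:=\sum_{j=6}^Jm_j^{1/2-\lambda}G_{j,t}|G_{j,t}|^{2\mu},\qquad D_t:=(-\delta)\vee(W_t\wedge\delta),
$$
where $\delta\in(0,1]$ is chosen below. By symmetry $\mathbb ED_t=0$, so $H_0$ holds.

Replacing $\zeta_{t-m}$ changes $G_{j,t}$ only if $m_j>m$, and then by at most $2/\sqrt{m_j}$. Khintchine's inequality gives $\big\||G_{j,t}|^{2\mu}\big\|_r\le(2\mu r)^\mu$. Truncation is $1$-Lipschitz, so the mean value theorem yields
$$
\theta_D^{(r)}(m)\le Cr^\mu\sum_{j:\,m_j>m}m_j^{-\lambda}\le Cr^\mu(m+1)^{-\lambda}.
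$$
Since $\mu\ge1/2$, Assumption 1 holds in case (i) under each of $P_0,\dots,P_p$ when $a$ is large enough.

**Step 3 (imitating the alternative).** Cover the dates $1-n,\dots,n$ by at most $L/8+1$ consecutive cells of length $h$. Call a cell favorable if the sum of the $\zeta_t$ over it is at least $\sqrt h/2$, and all its initial partial sums lie in $[-4\sqrt h,4\sqrt h]$.

By symmetry and the Paley–Zygmund inequality, the first condition has probability at least $3/32$. By Kolmogorov's inequality, the second fails with probability at most $1/16$. The event $\mathcal E$ that every cell is favorable therefore has probability
$$
\pi_n\ge32^{-L/8-1}\ge cp^{-1/2}.
$$

A window of $m\ge64h$ consecutive dates contains at least $m/h-2$ complete cells and at most two partial cells. On $\mathcal E$, each partial cell contributes at least $-4\sqrt h$. The sum over the window is thus at least
$$
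\sqrt h\Big(\frac m{2h}-9\Big)\ge\frac m{4\sqrt h}.
$$
On $\mathcal E$ we conclude that $G_{j,t}\ge2^{j/2}/4$ for all $1\le t\le n$ and $6\le j\le J$. For large $n$ this gives
$$
\min_{1\le t\le n}W_t\ge4^{-2\mu-1}h^{1/2-\lambda}\sum_{j=6}^J2^{j(\mu+1-\lambda)}\ge c_1\mathfrak m_n,
$$
where $c_1>0$ depends only on $(\lambda,\mu)$.

Set $\delta:=1\wedge c_1\mathfrak m_n$. On $\mathcal E$ we have $D_t=\delta$ for every $t=1,\dots,n$. Since $\mathcal E$ is independent of the Gaussian noise, $\Pi_0\ge\pi_n\Pi_1$ as measures. Therefore $0\le Y_i\le1/\pi_n$, and
$$
\mathbb E(\bar Y-1)^2\le\frac1{p\pi_n}\le Cp^{-1/2}\to0 .
$$
Under $P_i$ we have $\phi_i\ge\delta/2$, which proves (a). ∎
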